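# How Often Must Jacobians Be Exchanged in Decentralized $K$-Level Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing decentralized methods for stochastic $K$-level optimization communicate Jacobian and Hessian matrices either in every iteration or never. We determine what matrix communication gains and how much of it is needed. Consider finding an $\epsilon$-stationary point in large dimension $d$ on a ring of diameter $D$. Every randomized protocol that sends fewer than $cd^2/(K\epsilon)$ bits per link needs $\Omega(KD/\epsilon^2)$ rounds and $\Omega(Kd/\epsilon^2)$ bits on some link, whatever its messages contain. A vector-only method attains both bounds up to logarithms. Conversely, $O(1/\epsilon)$ matrix exchanges remove the depth from the round complexity and give the optimal $\Theta(D/\epsilon^2)$ rounds. Removing the depth therefore costs $d^2/\epsilon$ bits, up to logarithms and factors independent of $d$ and $\epsilon$. Both methods keep the leading sample complexity $\tilde O(1/(N\epsilon^3))$ on each of the $N$ workers.

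## 1. Introduction

Many learning problems consist of a chain of optimization problems whose data are spread over a network. Zhang, Zhang, Gao and Huang (2026) study the formulation

$$
\min_x\ F(x)=f_{K+1}(x,y_K^*(x)),\qquad y_k^*(x)=\arg\min_{y_k} f_k(y_k,y_{k-1}^*(x)),\quad k=1,\dots,K. \tag{1}
$$

Here $y_0^*(x)=x$, $f_k=\frac1N\sum_n f_k^{(n)}$, and only worker $n$ can sample $f_k^{(n)}$.

Each level depends on its predecessor and on all workers, so the hypergradient appears to require communication at every level. The method of Yang et al. (2023) transmits Jacobians and Hessians in each iteration. Zhang et al. replace them with recursive Hessian-inverse-vector products. They obtain $O(1/(N\epsilon^3(1-\lambda)^4\delta^2))$ rounds, where $1-\lambda$ is the spectral gap and $\delta$ is the compression parameter. These two designs leave two questions open.

- **The cost of depth.** Must every descent step pay for all $K$ levels in rounds and in bits, or can better messages avoid this?
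- **The value of matrices.** If matrices avoid this cost, how often must they be sent?

### 1.1. Contribution

Let $F$ be $L$-smooth with initial gap $\Delta$, and put $T=L\Delta/\epsilon^2$. Let each link carry $b$ bits per round. For well-conditioned levels in large dimension, the optimal number of rounds on a ring is as follows.

| Bandwidth | Optimal number of rounds |
|---|---|
| $b\le d/D$ | $\tilde\Theta(KdT/b)$ |
| $d/D\le b\ll d^2\epsilon/D$ | $\tilde\Theta(KDT)$ |
| $b\gg d^2\epsilon/D$ | $\Theta(DT)$ |

The symbols $\ll$ and $\gg$ hide logarithms and a polynomial in $K$ and the problem constants. Corollary 5.3 gives the precise statement.

- **Lower bounds.** They allow arbitrary messages, exact derivatives and unlimited local computation. They continue to hold when the workers can afford to exchange all their matrices $o(1/\epsilon)$ times.
- **Algorithm design.** We update all levels simultaneously, using old matrices only as a preconditioner. Each descent step needs three network averages, independently of $K$, and the matrices are refreshed $O(1/\epsilon)$ times in total.

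## 2. Related Works

The closest work is Zhang et al. (2026), from which we take the model and the adjoint variables. On a single machine, Wang and Ma (2026) solve (1) with first-order oracles, and Zhang and Xiao (2021) obtain $\epsilon^{-3}$ samples for explicit compositions. Chen, Ji and Zhang (2026) prove oracle lower bounds for bilevel problems. None of these works gives a communication lower bound.

For single-level problems, the multi-round lower bounds of Arjevani and Shamir (2015), Lu and De Sa (2021) and Tyurin (2026) assume span or zero-respecting algorithms. Tyurin also treats bandwidth, with a restricted family of compressors. Arjevani and Shamir prove an unrestricted $\Omega(d^2)$ bound for one round and ask for unrestricted multi-round bounds.

Our proof adapts round elimination for pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) to rotations of a sphere. Fischer et al. (2025) study discrete pointer chasing with unlimited rounds. Hiding a chain in random directions follows Woodworth and Srebro (2016) and Carmon et al. (2020).

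Reusing an old Jacobian is the classical chord method (Kelley, 1995), whose optimization counterpart is studied by Doikov et al. (2023). Lim et al. (2024) use Newton's method to evaluate a recurrence in parallel. Our gradient estimator is SPIDER (Fang et al., 2018).

## 3. Preliminaries

### 3.1. Problem Setup

All variables have dimension at most $d$. Let $g_k(u)=\arg\min_y f_k(y,u)$. We collect the secondary constants in one number $\Lambda\ge\max\{2,K,\kappa,\mu^{\pm1},L^{\pm1},\Delta^{\pm1}\}$.

**Assumption 3.1.** For all $n$ and $k\le K$, $\mu I\preceq\nabla^2_{11}f_k^{(n)}\preceq\kappa\mu I$.

**Assumption 3.2.** For $k\le K$, worker $n$ can sample unbiased estimates of $\nabla f^{(n)}_{K+1}$, $\nabla_1f_k^{(n)}$, $\nabla^2_{11}f_k^{(n)}$ and $\nabla^2_{12}f_k^{(n)}$. These estimates are $\Lambda$-Lipschitz in mean square. Their variances are at most $\Lambda^2$, measured in Frobenius norm for matrices. Moreover, $\|\nabla_2f_{K+1}^{(n)}\|\le\Lambda$ everywhere, and $\nabla f^{(n)}_{K+1}$ and $\nabla_1f_k^{(n)}$ have norm at most $\Lambda$ at the origin.

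**Assumption 3.3.** $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and every composition $g_k\circ\dots\circ g_j$ is $\Lambda$-Lipschitz.

The smoothness and Lipschitz conditions in Assumption 3.3 only name constants that are finite under the first two assumptions. The compositions can have exponentially large Lipschitz constants, but are nonexpansive if each $g_k$ is. Our claims of tightness in $K$ concern $\Lambda=\mathrm{poly}(K)$.

**Notations.** Unless specified, matrix norms are operator norms. The letters $c,C$ denote absolute constants. The notation $\tilde O$ hides powers of $\log(\Lambda Nd/\epsilon)$.

### 3.2. Protocols

In each round, every worker adaptively queries its own functions, performs any computation, and sends at most $b$ bits to each neighbor. Shared randomness is allowed. After a final query phase, a designated worker outputs $\hat x$. A protocol *solves the class* if $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance.

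Message lengths and query counts follow a fixed schedule. For bounds at a given bandwidth, padding makes this no restriction. In the lower bounds, a query returns the exact value and all derivatives at the query point.

## 4. Algorithm

### 4.1. The Chain as One System

Stack the lower-level variables into $y=(y_1,\dots,y_K)$, put $y_0=x$, and define

$$
\Phi(x,y)=\big(\nabla_1f_k(y_k,y_{k-1})\big)_{k\le K},\qquad \mathcal L(x,y,z)=f_{K+1}(x,y_K)-\langle z,\Phi(x,y)\rangle .
$$

The matrix $B=\partial_y\Phi$ is block bidiagonal. Write $B^*(x)=B(x,y^*(x))$, and let $z^*(x)$ solve $\nabla_y\mathcal L(x,y^*(x),z)=0$. Then

$$
\nabla F(x)=\nabla_x\mathcal L(x,y^*(x),z^*(x)).
$$

Up to signs, the blocks of $z^*$ are the recursive products of Zhang et al. Both $\nabla\mathcal L$ and $B$ are averages of local quantities.

### 4.2. Vector and Lazy Modes

Set $r=\Lambda^{-C}$ for a sufficiently large $C$, and let $\eta=r\epsilon$. The operation $\mathrm{Avg}$ gives all workers the same estimate of a network average. Its error is at most $\eta$ for vectors and $r$ for matrices. Lemma A.4 implements it.

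The subroutine $\mathrm{Sweep}$ first updates $y_1,\dots,y_K$ in order, by accelerated gradient descent on $f_k(\cdot,y_{k-1})$. It then updates $z_K,\dots,z_1$, by the same method on the quadratic with gradient $z_k\mapsto-\nabla_{y_k}\mathcal L$. Each run starts at the current value and takes $C\sqrt\kappa\log(\Lambda/\eta)$ steps, with gradients supplied by $\mathrm{Avg}$.

**Algorithm 1.** Choose the *vector* or the *lazy* mode. Start at $(x,y,z)=0$. For $t=0,\dots,\lfloor8T\rfloor$:

1. In vector mode, or if $t=0$, run $\mathrm{Sweep}$. Otherwise perform, in order,
$$y\leftarrow y-\hat B^{-1}\mathrm{Avg}\,\Phi(x,y),\qquad z\leftarrow z+\hat B^{-\top}\mathrm{Avg}\,\nabla_y\mathcal L(x,y,z).$$
2. In lazy mode, if $\lfloor r/\epsilon\rfloor$ divides $t$, set $\hat B\leftarrow\mathrm{Avg}\,B(x,y)$.
3. Set $u\leftarrow\mathrm{Avg}\,\nabla_x\mathcal L(x,y,z)$. If $\|u\|\le3\epsilon/4$, return $x$.
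4. Set $x\leftarrow x-\frac{\epsilon}{2L}\,u/\|u\|$.

In lazy mode, the recursion across levels takes place inside the local solves with $\hat B$.

## 5. Theoretical Analysis

### 5.1. Communication Complexity

**Theorem 5.1 (Upper bounds).** Let $\epsilon\le r$. On every connected graph of diameter $D$, Algorithm 1 solves the class at the following costs.

- Vector mode sends $\tilde O(K\sqrt\kappa\,dT)$ bits per link in $\tilde O(K\sqrt\kappa\,T(D+d/b))$ rounds.
- Lazy mode sends $Q_1=\tilde O(KdT+\Lambda^{O(1)}d^2\Delta/\epsilon)$ bits per link in $O(DT+Q_1/b)$ rounds.

In both modes, each worker draws $\Lambda^{O(1)}\tilde O(N^{-1}\epsilon^{-3}+\epsilon^{-2})$ samples.

**Theorem 5.2 (Lower bounds).** Let $H$ be an integer with $4\le H\le K$. Let $\mu=1$, $\kappa\ge1$, $\Lambda\ge CK$ and $\epsilon\le c\min\{L/K,\Delta\}$. Suppose the graph contains sets $V_0,V_1$ of at least $N/4$ workers each, at distance $D_0\ge1$.

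Consider a protocol that solves the class in $R\le J$ rounds with at most $J$ queries, where $d\ge CT^2\log(TJ)$. Let $Q$ be the number of bits it sends on links leaving $V_0$ or $V_1$. Then:

(a) $R\ge cD_0T$.

(b) If $Q\le c\,\dfrac{Kd^2\Delta}{H^2\epsilon}$, then $R\ge cHD_0T$ and $Q\ge cHdT$.

**Corollary 5.3 (All bandwidths).** Take a ring of $N\ge4$ workers. Let $K\ge4$, $\mu=1$, $\kappa=O(1)$, $\Lambda\ge CK$, $\epsilon\le\Lambda^{-C}$ and $d\ge\max\{N,CT^4\}$. Among protocols with at most $e^{\sqrt d}$ queries, the optimal number of rounds satisfies

$$
R^*(b)\ \ge\ cDT+c\min\Big\{KT\Big(D+\frac db\Big),\ \frac{d^2\Delta}{K\epsilon b}\Big\},
$$

$$
R^*(b)\ \le\ CDT+\tilde O\Big(\min\Big\{KT\Big(D+\frac db\Big),\ \frac{\Lambda^{O(1)}d^2\Delta}{\epsilon b}\Big\}\Big).
$$

*Proof.* Take opposite arcs of $\lceil N/4\rceil$ workers. Then $D_0\ge D/4$ and $Q\le4bR$. Apply Theorem 5.2 with $H=K$ and $J=e^{\sqrt d}$; if $R>J$, the lower bound is immediate. For the upper bound, choose the better mode and use $KdT\le d^2\Delta/\epsilon$. ∎

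*Remark 5.4 (How often).* Suppose a protocol uses at most $aDT$ rounds on the ring, where $a\ge1$ and $K\ge Ca$. Choosing $H$ to be a large enough multiple of $a$ shows that it sends $\Omega(Kd^2\Delta/(a^2\epsilon))$ bits. One exchange of all matrices costs $\tilde O(Kd^2)$ bits. The exponent in the $O(1/\epsilon)$ refreshes of Algorithm 1 is therefore optimal.

*Remark 5.5 (Compressed vectors).* Sending a $\delta$ fraction of the coordinates of every level corresponds to $b=\tilde\Theta(\delta Kd)$. On the ring with uniform weights, $D\asymp(1-\lambda)^{-1/2}$. For sufficiently large $d$, the optimal number of rounds is then

$$
\tilde\Theta\Big(\Big(\frac K{\sqrt{1-\lambda}}+\frac1\delta\Big)\frac{L\Delta}{\epsilon^2}\Big).
$$

Depth multiplies the network term, while compression adds to it. The comparison with Zhang et al. is at equal bandwidth. Our method uses mini-batches, a spanning tree and its own encoding, whereas theirs uses gossip with a given compressor.

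*Remark 5.6.* The hard instances have identity lower-level Hessians and no noise. The lower bounds thus apply to multi-level compositional problems as well.

### 5.2. Unique Challenges and Proof Sketch

**Step 1: Arbitrary messages (Appendix B).** The two groups of workers own alternating random rotations. Carrying a fresh vector through $H$ rotations takes $\Omega(H)$ exchanges and $\Omega(Hd)$ bits, unless $\Omega(d^2/H)$ bits have been sent. We prove this by tracking Wasserstein distance from the uniform distribution, which rotations preserve.

**Step 2: Paying at every descent step (Appendix C).** The objective has $\Theta(T)$ hidden descent directions. A mask conceals the next direction until the workers supply an approximately correct lower-level response. The mask equals one on the true response, so it does not affect $F$.

**Step 3: Making matrices expire (Appendices C and D).** Fixed rotations could be sent once and reused. We instead confine independent rotations to $\Theta(K\Delta/(H\epsilon))$ disjoint balls along the descent path. The workers must pay for the rotations again in each ball.

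Appendix A proves the upper bounds.

## 6. Conclusion

In high dimension, the recursive dependence in (1) multiplies both rounds and bits by $K$. The factor in rounds disappears at a communication budget of order $d^2/\epsilon$.

Three questions remain open. We locate the transition only up to a polynomial in $K$ and the other constants. Our lower bounds do not address the factor $\sqrt\kappa$ in vector mode. They also require the dimension to be polynomially large in $1/\epsilon$.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Bobkov, S. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I. Math. Program., 2020.
- Chen, L., Ji, K. and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026.
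- Doikov, N., Chayti, E. M. and Jaggi, M. Second-order optimization with lazy Hessians. ICML, 2023.
- Fang, C., Li, C. J., Lin, Z. and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Fischer, O., Oshman, R., Rosén, A. and Roth, T. Pointer chasing with unlimited interaction. arXiv:2508.19158, 2025.
- Kelley, C. T. *Iterative Methods for Linear and Nonlinear Equations*. SIAM, 1995.
- Lim, Y. H., Zhu, Q., Selfridge, J. and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
- Lu, Y. and De Sa, C. Optimal complexity in decentralized training. ICML, 2021.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- Schmidt, M., Le Roux, N. and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
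- Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- Wang, X. and Ma, S. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Yang et al., 2023. The Gossip-DSMO method, as described by Zhang et al. (2026).
- Yehudayoff, A. Pointer chasing via triangular discrimination. Combin. Probab. Comput., 2020.
- Zhang, J. and Xiao, L. Multilevel composite stochastic optimization via nested variance reduction. SIAM J. Optim., 2021.
- Zhang, X., Zhang, Y., Gao, H. and Huang, H. Distributed stochastic $K$-level optimization over networks. ICML, 2026.

## A. Proof of Theorem 5.1

Write $a\lesssim a'$ for $a\le\Lambda^{O(1)}a'$. In Lemmas A.1–A.3, the exponents do not depend on the choice of $r$, and all calls to $\mathrm{Avg}$ are assumed accurate.

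**Lemma A.1 (Regularity).** We have $\|y-y^*(x)\|\lesssim\|\Phi(x,y)\|$. The quantities $\|B^*(x)^{-1}\|$, $\|z^*(x)\|$ and $\|y^*(0)\|$ are $\lesssim1$. So are the Lipschitz constants of $y^*$, $z^*$ and $B$, and that of $\nabla\mathcal L$ on sets where $\|z\|\lesssim1$.

*Proof.* Strong convexity gives $\|y_j-g_j(y_{j-1})\|\le\|\Phi_j\|/\mu$. Telescoping through the remaining maps gives $\|y_k-y_k^*(x)\|\le(\Lambda/\mu)\sum_{j\le k}\|\Phi_j\|$. Letting $y\to y^*(x)$ along a direction $v$ yields $\|v\|\lesssim\|B^*(x)v\|$. The other claims follow from the assumptions and $z^*=(B^*)^{-\top}\nabla_yf_{K+1}$. ∎

**Lemma A.2 (Sweep).** If $\mathrm{Sweep}$ starts at distance $e_0\lesssim1$ from $(y^*(x),z^*(x))$, it ends at distance $\lesssim\eta$. All its queries are at distance $\lesssim e_0+\eta$.

*Proof.* Consider accelerated gradient descent on a $\mu$-strongly convex, $\kappa\mu$-smooth function, with gradient errors at most $\eta$. Proposition 4 of Schmidt et al. (2011) gives

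$$
\|u_j-u^*\|\le4\sqrt\kappa\,\big(e^{-j/(2\sqrt\kappa)}\|u_0-u^*\|+\eta/\mu\big). \tag{2}
$$

Suppose the first $k-1$ blocks of $\Phi$ have norm at most $5\kappa^{3/2}\eta$. Solve the remaining levels exactly and apply Lemma A.1 to the resulting point. This shows that the minimizer at level $k$ is at distance $\lesssim\eta$ from $y_k^*(x)$. By (2), the run at level $k$ stays at distance $\lesssim e_0+\eta$ and ends with $\|\Phi_k\|\le5\kappa^{3/2}\eta$. Induction gives $\|y-y^*(x)\|\lesssim\eta$.

Consequently $\|B(x,y)^{-1}\|\lesssim1$, and $\|z-z^*(x)\|\lesssim\|\nabla_y\mathcal L(x,y,z)\|+\eta$ for every $z$. Block $k$ of this residual involves only $z_k$ and $z_{k+1}$. The same induction therefore applies in reverse order. ∎

**Lemma A.3 (Tracking).** After Step 1, $\|(y,z)-(y^*(x),z^*(x))\|\lesssim r\epsilon$. In Step 3, $\|u-\nabla F(x)\|\le\epsilon/4$.

*Proof.* Lemma A.2 covers the sweeps. For a lazy update, assume inductively that the previous error was at most $\epsilon$. After $x$ moves, the error is $\lesssim\epsilon$.

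Since the last refresh, $x$ has moved a distance $\lesssim r$. Hence $\|\hat B-B(x,y')\|\lesssim r$ for every $y'$ on the segment from $y^*$ to $y$, and $\|\hat B^{-1}\|\lesssim1$. Write $\Phi(x,y)=\bar B(y-y^*)$, where $\bar B$ is the mean of $B$ over that segment. The updated point satisfies

$$
\|y^+-y^*\|\le\|I-\hat B^{-1}\bar B\|\,\|y-y^*\|+\|\hat B^{-1}\|\eta\lesssim r\epsilon .
$$

Next, $\nabla_y\mathcal L(x,y^+,z)$ differs from $-(B^*)^\top(z-z^*)$ by $\lesssim r\epsilon$. The same calculation gives $\|z^+-z^*\|\lesssim r\epsilon$.

The gradient error is then $\lesssim r\epsilon$. A sufficiently small $r=\Lambda^{-C}$ closes the induction and makes this error at most $\epsilon/4$. ∎

**Lemma A.4 (Averaging).** All calls to $\mathrm{Avg}$ can be made accurate, with joint probability at least $0.9$, within the sample bound of Theorem 5.1. A call on $m$ numbers costs $\tilde O(m)$ bits per link and $O(D)+\tilde O(m/b)$ rounds.

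*Proof.* Stop the process at the first inaccurate call. There are $\Lambda^{O(1)}\tilde O(\epsilon^{-2})$ vector calls, each for a block of $\pm\nabla\mathcal L$. After the first sweep, consecutive query points are at distance $\lesssim\epsilon$, by Lemmas A.2 and A.3. At these points the sampled field $\nabla\mathcal L^{(n)}$ has variance and mean-square Lipschitz constant $\lesssim1$.

Each worker maintains a SPIDER estimate of this field. It restarts at every call of the first sweep, and every $\lceil1/\epsilon\rceil$ calls afterwards, using $\lceil\Lambda^{C}/(N\epsilon^2)\rceil$ samples. At other calls it adds the mean of $\lceil\Lambda^C/(N\epsilon)\rceil$ sampled differences between consecutive points. Between restarts, the error $e$ of the network average is a martingale. For large $C$, its conditional variances, including that of the restart, sum to at most $V=\eta^2/10^4$.

Run $m_0=\tilde O(1)$ copies with independent samples. For each copy, let $Z$ be $\|e\|^2$ plus the unspent part of the variance budget $V$. This is a nonnegative supermartingale starting at $V$. The increments of different copies are conditionally independent, so $\prod(1+Z/V)$ is a supermartingale starting at $2^{m_0}$.

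If half the copies have $\|e\|>8\sqrt V$, the product is at least $8^{m_0}$. By the maximal inequality, this occurs in a given cycle with probability at most $4^{-m_0}$. Take a union bound over cycles.

Aggregate the requested block of each copy along a breadth-first tree, in fixed-point arithmetic. The local estimates have second moments polynomial in $\Lambda/\epsilon$. By Markov's inequality, words of $\tilde O(1)$ bits avoid every overflow with probability $0.99$ and keep rounding errors below $\eta/50$. A majority of the copies is then within $\eta/10$ of the truth.

The root broadcasts any copy that lies within $\eta/5$ of a majority. Its error is less than $\eta$. Streaming the sums with the least significant bits first gives the stated round count. Matrices are treated in the same way, using fresh batches of size $\Lambda^{O(1)}$. Summing the batch sizes gives the sample bound. ∎

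**Final step.** If the algorithm returns, then $\|\nabla F(x)\|\le\epsilon$. Otherwise $\langle\nabla F(x),u/\|u\|\rangle\ge\epsilon/2$, so Step 4 decreases $F$ by at least $\epsilon^2/(8L)$. This can happen at most $8T$ times.

A sweep uses $O(K\sqrt\kappa\log(\Lambda/\epsilon))$ averages of at most $d$ numbers. This count is $O(T)$, so the first sweep is negligible in lazy mode. A lazy iteration uses three averages of at most $Kd$ numbers. There are $\Lambda^{O(1)}\Delta/\epsilon$ refreshes, at most one per iteration, each of $O(Kd^2)$ numbers. Lemma A.4 now gives the theorem. ∎

## B. Carrying a Vector Through Random Rotations

Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^d$, and let $W_1$ denote Wasserstein distance. We use three standard facts.

First, $\sigma\{v:\langle v,u\rangle\ge\theta\}\le e^{-d\theta^2/2}$ for unit $u$ and $\theta\ge0$.

Second, let $\alpha_0$ be either $\sigma$ with the Euclidean metric or Haar measure on $SO(d)$ with the Frobenius metric. For $d\ge3$ and every probability measure $\alpha$,

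$$
W_1(\alpha,\alpha_0)\le C_0\sqrt{\mathrm{KL}(\alpha\|\alpha_0)/d}. \tag{3}
$$

This is the transport form (Bobkov and Götze, 1999) of concentration on these spaces (Meckes, 2019, Chapter 5).

Third, suppose two inputs are independent given the public information. Announcing a function of one input and the public information preserves this independence. It also leaves the conditional law of the other input unchanged.

For a random unit vector $v$, define $\phi(v\mid\mathcal G)=\mathbb E\,W_1(\mathrm{law}(v\mid\mathcal G),\sigma)$. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma B.1.** If $A$ is Haar distributed and independent of $v$ given $\mathcal G$, then

$$
\phi(Av\mid\mathcal G,v)\le\phi(v\mid\mathcal G)+C_0\sqrt{I(A;\mathcal G)}/d. \tag{4}
$$

For every discrete random variable $\Pi$,

$$
\phi(v\mid\mathcal G,\Pi)\le\phi(v\mid\mathcal G)+C_0\sqrt{I(v;\Pi\mid\mathcal G)/d}. \tag{5}
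$$

*Proof.* Condition on $\mathcal G$, and let $\alpha,\beta$ be the laws of $A,v$. Rotations are isometries, so $h(u)=W_1(\mathrm{law}(Au),\sigma)$ is 1-Lipschitz. Thus $\int h\,d\beta\le W_1(\beta,\sigma)+\int h\,d\sigma$.

Couple $A$ optimally with a Haar matrix $A'$. For an independent uniform $u$,

$$
\int h\,d\sigma\le\mathbb E\|(A-A')u\|\le\frac{\mathbb E\|A-A'\|_F}{\sqrt d}\le\frac{C_0\sqrt{\mathrm{KL}(\alpha\|\mathrm{Haar})}}d .
$$

Averaging over $\mathcal G$ and applying Jensen's inequality gives (4).

For (5), again condition on $\mathcal G$. Couple $v$ optimally with a uniform $u$ that is independent of $\Pi$ given $v$. Given $\Pi$, the laws of $v$ and $u$ are at expected distance at most $W_1(\beta,\sigma)$. By (3), the law of $u$ given $\Pi$ is at expected distance at most $C_0\sqrt{I(u;\Pi)/d}$ from $\sigma$. Since $I(u;\Pi)\le I(v;\Pi)$, averaging finishes the proof. ∎

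Let $A_1,\dots,A_H$ be independent Haar matrices, with $H\ge4$. Alice holds those of odd index and Bob those of even index. They run a deterministic protocol with transcript $S$. An independent uniform vector $v_0$ is then published, and they run a second deterministic protocol with transcript $\Pi$. Finally, each privately lists at most $e^{d/10}$ points. Put $v_j=A_jv_{j-1}$ and $v_{<j}=(v_0,\dots,v_{j-1})$.

**Lemma B.2.** There is an absolute $c_0>0$ such that the following holds for $d\ge C$. Suppose that, for each $v_0$, the pair $(S,\Pi)$ takes at most $\exp(c_0d^2/H)$ values. Suppose also that either

(i) $\Pi$ consists of at most $H-2$ rounds of simultaneous messages, or

(ii) $\Pi$ has at most $c_0Hd$ bits.

Then the probability that some listed point is within $1/2$ of $v_H$ is at most $1/50$.

*Proof.* Define

$$
I_j=I(A_j;S,\Pi\mid v_0,A_1,\dots,A_{j-1}),\qquad \gamma_j=C_0\sqrt{I_j}/d,\qquad \phi_j=\phi(v_j\mid S,\Pi,v_{<j}).
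$$

The chain rule gives $\sum_jI_j\le c_0d^2/H$, so $\sum_j\gamma_j\le C_0\sqrt{c_0}$. If $\mathcal G$ is determined by $(S,\Pi,v_0,A_1,\dots,A_{j-1})$, then $I(A_j;\mathcal G)\le I_j$.

Each $v_j$ can be announced by the owner of $A_j$ once $v_{j-1}$ is public. All conditionings below therefore preserve independence of the two inputs. We claim that

$$
\max\{\phi_{H-1},\phi_H\}\le3C_0\sqrt{c_0}. \tag{6}
$$

*Case (i).* Pad $\Pi$ with empty rounds. Let $\mathcal F_j$ consist of $S$, the first $j$ rounds, and $v_0,\dots,v_j$. By (4), $\phi(v_1\mid\mathcal F_0)\le\gamma_1$.

For $j\ge1$, suppose by symmetry that Bob holds $A_{j+1}$. Let $\mathcal G$ be $\mathcal F_{j-1}$ together with Bob's $j$-th message. Given $\mathcal F_{j-1}$, the vector $v_j$ depends only on Alice's input. Hence $\phi(v_j\mid\mathcal G)=\phi(v_j\mid\mathcal F_{j-1})$, and $v_j$ is independent of $A_{j+1}$ given $\mathcal G$.

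Adding Alice's message to $(\mathcal G,v_j)$ does not change the law of $A_{j+1}$. Therefore (4) gives

$$
\phi(v_{j+1}\mid\mathcal F_j)\le\phi(v_j\mid\mathcal F_{j-1})+\gamma_{j+1}.
$$

Since $\mathcal F_{H-2}$ contains all of $\Pi$, this proves (6).

*Case (ii).* By the chain rule, some $1\le j\le H-1$ has $I(v_j;\Pi\mid S,v_{<j})\le2c_0d$. Iterating (4) without $\Pi$ gives $\phi(v_j\mid S,v_{<j})\le\sum_{i\le j}\gamma_i$. Thus (5) gives $\phi_j\le\sum_{i\le j}\gamma_i+C_0\sqrt{2c_0}$. Applying (4) with $\Pi$ included gives $\phi_{i+1}\le\phi_i+\gamma_{i+1}$ for every $i$. This proves (6).

*The lists.* Let $\mathcal Y$ be a fixed list. The function $v\mapsto\min\{1,(3-4\,\mathrm{dist}(v,\mathcal Y))_+\}$ is 4-Lipschitz and equals one within distance $1/2$ of $\mathcal Y$. A ball of radius $3/4$ meets the sphere inside a cap with $\theta=\sqrt7/4$. The $\sigma$-mean of the function is therefore at most $|\mathcal Y|e^{-d/5}\le e^{-d/10}$.

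The list of the party without $A_H$ is independent of $v_H$ given $(S,\Pi,v_{<H})$. It succeeds with probability at most $4\phi_H+e^{-d/10}$.

Multiply the other party's list by $A_H^\top$. The result is independent of $v_{H-1}$ given $(S,\Pi,v_{<H-1})$, so that party succeeds with probability at most $4\phi_{H-1}+e^{-d/10}$. Choose $c_0$ small enough. ∎

## C. The Hard Instance

We work in normalized units and rescale in Appendix D. Fix a smooth $G:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Let $\ell\ge25$ be an integer, let $P\le d/2$ be a positive multiple of $\ell$, and put $\nu=\lfloor K/H\rfloor$.

Draw uniformly random orthonormal vectors $a_1,\dots,a_P\in\mathbb R^d$. Set $\ell_j=\ell$ if $\ell$ divides $j$, and $\ell_j=1$ otherwise. The *waypoints* are

$$
p_m=\sum_{j\le m}\ell_ja_j,\qquad 0\le m\le P.
$$

Note that $\sum_j\ell_j\le2P$. Index $m<P$ belongs to *epoch* $\lfloor m/\ell\rfloor$.

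Read the index of $V_j$ modulo 2, and put $w_j^{(n)}=(N/|V_j|)\,\mathbf 1\{n\in V_j\}$. These weights are at most 4 and have mean 1 over the workers.

### C.1. Lower Levels

For each epoch $e$ and each $j\le H$, draw an independent Haar matrix $A_{e,j}\in SO(d)$. Write $A_{e,j}=\exp\Xi_{e,j}$, with $\Xi_{e,j}$ skew-symmetric and of norm at most $\pi$. For $k\le H\nu$ and $j=\lceil k/\nu\rceil$, define

$$
g_k(u)=u+\sum_e\Big[\exp\Big(G\big(\|u-p_{e\ell}\|^2/\ell^2\big)\,\Xi_{e,j}/\nu\Big)-I\Big](u-p_{e\ell}). \tag{7}
$$

For $k>H\nu$, let $g_k$ be the identity. Set

$$
f_k^{(n)}(y,u)=\tfrac12\|y\|^2-\big\langle y,\ u+w^{(n)}_{\lceil k/\nu\rceil}(g_k(u)-u)\big\rangle .
$$

The response map of the averaged function is $g_k$.

**Lemma C.1.** We have $\|\nabla g_k\|\le C$ and $\|\nabla^2g_k\|\le C/(\nu\ell)$. Every partial composition is $CH$-Lipschitz. If $m$ belongs to epoch $e$ and $\|x-p_m\|\le1/4$, then

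$$
y_K^*(x)=p_{e\ell}+A_{e,H}\cdots A_{e,1}(x-p_{e\ell}). \tag{8}
$$

*Proof.* The centers $p_{e\ell}$ are at least $\ell$ apart. The summands in (7) therefore vanish outside disjoint open balls of radius $\ell/2$. On such a ball, the factor $G$ has gradient at most $C/\ell$ and Hessian at most $C/\ell^2$. This gives the derivative bounds.

Each $g_k$ preserves the distance to the center. In a composition, all exponentials thus share the same value of $G$. Their product is orthogonal, and its derivative with respect to that value has norm at most $\pi H$. This gives the Lipschitz bound.

Finally, $\|x-p_{e\ell}\|\le\sqrt\ell+1/4\le\ell/4$, so $G=1$ in the setting of (8). ∎

### C.2. Upper Level

Let $\tau>0$ be a small absolute constant. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth Lipschitz $\psi$ with $\max\{t,-1\}\le\psi(t)\le\max\{t,-1/2\}$. Define

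$$
\chi(t)=t^2\chi_0(t/\tau),\qquad \omega_j(t)=\int_0^t\chi_0\big(u/(2\tau)\big)\big(u-\psi(u-\ell_j)\big)\,du .
$$

These functions have the following properties.

- $0\le\chi(t)\le t^2$, with $\chi(t)=0$ for $t\le\tau/2$ and $\chi(t)=t^2$ for $t\ge\tau$. Also $|\chi''|\le C$, independently of $\tau$.
- $\omega_j(t)=0$ for $t\le\tau$, and $t-\omega_j'(t)=\psi(t-\ell_j)$ for $t\ge2\tau$. Also $0\le\omega_j'\le\ell_j$ and $|\omega_j''|\le C/\tau$.
- $t^2/2-\omega_j(t)\ge-\ell_j$, because its derivative is at least $-1$ on $[0,\ell_j]$ and nonnegative afterwards.

Write $t_j=\langle a_j,x\rangle$. For $0\le m<P$, define

$$
E_m(x)=\|x-p_m\|^2-\sum_{j\ge m+2}\chi(t_j),
$$

$$
\Theta_m(x,y)=1-G(4\|x-p_m\|^2)\big(1-G(\|y-y_K^*(p_m)\|^2)\big).
$$

With $\varrho=C_1\|p_P\|$ for a large absolute $C_1$, set

$$
f^{(n)}_{K+1}(x,y)=\frac{\|x\|^2}2-G\Big(\frac{\|x\|^2}{\varrho^2}\Big)\Big[\sum_{j=1}^P\omega_j(t_j)+8\tau\sum_{m=0}^{P-1}w_m^{(n)}G(16E_m(x))\,\Theta_m(x,y)\sin t_{m+1}\Big].
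$$

We call the $m$-th term of the last sum *gate* $m$, and $\Theta_m$ its *mask*.

**Lemma C.2.** For suitable absolute $\tau,C_1,C_2$, the functions $F$ and $f^{(n)}_{K+1}$ are $C_2$-smooth. Moreover, $\|\nabla_2f^{(n)}_{K+1}\|\le C$, $\|\nabla f^{(n)}_{K+1}(0,0)\|\le C$ and $F(0)-\inf F\le3P$. If $\|\nabla F(x)\|\le\tau$, then $\|x\|<\varrho/4$ and $t_P\ge2\tau$.

*Proof.* By (8), $\|x-p_m\|\le1/4$ implies $\|y_K^*(x)-y_K^*(p_m)\|\le1/4$. Hence $\Theta_m(x,y_K^*(x))=1$ for all $x$. So $F$ is given by the last display with all weights and masks replaced by one.

Let $x^\perp$ be the component of $x$ orthogonal to all $a_j$. Then

$$
E_m=\|x^\perp\|^2+\sum_{j\le m}(t_j-\ell_j)^2+t_{m+1}^2+\sum_{j\ge m+2}\big(t_j^2-\chi(t_j)\big). \tag{9}
$$

Thus $E_m\ge0$ and $\|\nabla^2E_m\|\le C$, which imply $\|\nabla E_m\|^2\le CE_m$. For $m<m'$, the sets $\{E_m\le1/64\}$ and $\{E_{m'}\le1/64\}$ are disjoint, as the coordinate $t_{m+1}$ shows. The sum of the gates and its first two derivatives are therefore bounded by a constant independent of $\tau$, with or without masks.

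The function $W=\sum_j\omega_j(t_j)$ satisfies $0\le W\le\|p_P\|\|x\|$, $\|\nabla W\|\le\|p_P\|$ and $\|\nabla^2W\|\le C/\tau$. It vanishes near the origin. The product rule now gives the derivative bounds. Also $F(0)=0$ and $F\ge-\sum_j\ell_j-8\tau\ge-3P$.

Suppose $\|\nabla F(x)\|\le\tau$. Since $\|\nabla F(x)-x\|\le C\|p_P\|$, a large $C_1$ forces $\|x\|<\varrho/4$. There the outer cutoff equals one. For $h=\frac12\|x\|^2-W$, we obtain $\|\nabla h(x)\|\le C\tau\le1/32$ when $\tau$ is small.

Assume that some $t_j<2\tau$, and let $m+1$ be the first such index. We compare (9) term by term with

$$
\|\nabla h\|^2=\|x^\perp\|^2+\sum_j(t_j-\omega_j'(t_j))^2 .
$$

- For $j\le m$, we have $|\psi(t_j-\ell_j)|\le1/32$, so $t_j-\omega_j'(t_j)=t_j-\ell_j$.
- For $j\ge m+2$, the term $t_j^2-\chi(t_j)$ vanishes unless $t_j\le\tau$. In that case $\omega_j'(t_j)=0$.
- For $j=m+1$, either $\omega_j'(t_j)=0$ or $t_j^2\le4\tau^2$.

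Hence $E_m\le\|\nabla h\|^2+4\tau^2<1/256$. Near $x$, therefore, $F=h-8\tau\sin t_{m+1}$, and $|t_{m+1}|\le1/16$. It follows that

$$
\langle\nabla F(x),a_{m+1}\rangle\le2\tau-8\tau\cos t_{m+1}\le-2\tau,
$$

a contradiction. ∎

### C.3. Truncation

For $0\le i<P$, define *truncation* $i$ by deleting the following terms:

- every $\omega_j(t_j)$ and $\chi(t_j)$ with $j>i$;
- every gate $m\ge i$;
- every summand of (7) with $e\ell>i$.

It does not depend on $a_{i+1},\dots,a_P$.

Call a point $u$ *$i$-generic* if $|\langle a_j,u\rangle|\le\tau\|u\|/(2\varrho)$ for all $j>i$. A query is $i$-generic if its argument $x$ (upper level) or $u$ (lower level) is. An upper-level query $(x,y)$ is an *$i$-hit* if it is made by a worker in $V_i$ and $\|y-y_K^*(p_i)\|\le1/2$.

**Lemma C.3.** An $i$-generic query that is not an $i$-hit receives the same answer from truncation $i$ as from the full instance. An $i$-generic point $x$ has $\|\nabla F(x)\|>\tau$.

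*Proof.* Near a point of norm at least $\varrho$, the outer cutoff and all summands of (7) vanish.

Near a generic point of smaller norm, all coordinates with index $j>i$ have absolute value below $\tau/2$. The deleted terms $\omega_j$ and $\chi$ then vanish. So do the gates $m>i$, by (9). The deleted summands of (7) vanish because their centers have coordinate $\ell$ along $a_{e\ell}$.

It remains to consider gate $i$, which is present only at workers in $V_i$. Here $E_i=\|x-p_i\|^2$. Wherever $G(16E_i)\ne0$, the mask equals $G(\|y-y_K^*(p_i)\|^2)$. This vanishes near a query that is not a hit.

The last claim follows from Lemma C.2. ∎

## D. Proof of Theorem 5.2

### D.1. Scaling

Choose

$$
s=\frac{C_2\epsilon}{\tau L},\qquad \ell=\Big\lceil\frac1{\nu s}\Big\rceil,\qquad P=\ell\Big\lfloor\frac{\tau^2T}{3C_2\ell}\Big\rfloor .
$$

The condition on $\epsilon$ gives

$$
\ell\ge25,\qquad K\le T,\qquad P\asymp T,\qquad P/\ell\asymp K\Delta/(H\epsilon).
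$$

Replace $g_k$ by $s\,g_k(\cdot/s)$ and $f^{(n)}_{K+1}$ by $(Ls^2/C_2)f^{(n)}_{K+1}(\cdot/s)$. By Lemmas C.1 and C.2, the scaled instance satisfies Assumptions 3.1–3.3 with exact oracles. In particular, its lower-level Jacobians have Lipschitz constant $C/(\nu\ell s)\le C$. Accuracy $\epsilon$ corresponds to accuracy $\tau$ in normalized units, which we use from now on.

Fix the protocol's random bits so that it succeeds with probability at least $2/3$ over the random instance. Count its output as one more query point.

Suppose a point depends only on the matrices and on $a_1,\dots,a_i$. Given these, each later $a_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\varrho\le2C_1P$, the point fails to be $i$-generic with probability at most

$$
2Pe^{-cd/P^2}\le\frac1{10P(J+1)}. \tag{10}
$$

### D.2. Part (a)

Write a round number as $t=(j-1)D_0+q$, with $1\le q\le D_0$. In that round, give worker $n$ the label $j$ if $\mathrm{dist}(n,V_{j-1})<q$, and the label $j-1$ otherwise. Answer a worker labeled $i$ using truncation $i$.

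A worker's label is at least the previous labels of itself and its neighbors. Its queries therefore depend only on the matrices and $a_1,\dots,a_i$, where $i$ is its label. A worker labeled $i$ never belongs to $V_i$, so it makes no $i$-hit.

If $R+1\le(P-1)D_0$, all labels are below $P$. By (10) and Lemma C.3, with probability at least $0.9$ this execution is the true one and its output fails. Hence $R\ge(P-1)D_0$, proving (a).

### D.3. A Staged Execution

Start a counter at $i=0$. In each round, run the query phase using truncation $i$. If an $i$-hit occurs, *stage* $i$ ends: increase the counter, discard this query phase, and repeat it. Otherwise send the messages and proceed. Halt if the counter reaches $P$.

Stage $i$ contains at most $J+1$ query points. They are determined by the matrices and $a_1,\dots,a_i$. By (10), with probability at least $0.9$, every query point is generic for its stage.

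On this event, if the counter never reaches $P$, Lemma C.3 shows that the staged execution is the true one and that it fails. Therefore

$$
\Pr[\text{all }P\text{ stages end}]\ge\tfrac23-\tfrac1{10}. \tag{11}
$$

From now on, count only bits on links leaving $V_0$ or $V_1$. Put $Q_0=c_0d^2/(8H)$. Call stage $i$ *inner* if $\ell\nmid i$. Call an inner stage *easy* if all of the following hold:

1. It ends.
2. At most $Q_0$ bits are sent from the start of its epoch to the end of the stage.
3. The stage contains at most $(H-2)D_0$ communication rounds, or at most $c_0Hd/2$ bits.

**Lemma D.1.** Each inner stage is easy with probability at most $1/25$.

*Proof.* Let stage $i$ belong to epoch $e$. Condition on the matrices of earlier epochs, on $a_1,\dots,a_{i-1}$, and on the vectors

$$
A_{e,j}\cdots A_{e,1}a_m,\qquad m<i,\quad j\le H.
$$

Each $A_{e,j}$ now maps one known orthonormal frame to another. In suitably oriented bases, the restrictions to the orthogonal complements are independent Haar matrices in $SO(d')$, where $d'=d-i+1\ge d/2$. The vector $a_i$ is independent of them and uniform on the unit sphere of the first complement.

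The conditioning determines the execution before epoch $e$. It also determines $y_K^*(p_m)$ for all $m<i$. Let Alice simulate $V_1$ and Bob simulate $V_0$. Each can answer the truncated queries of their own workers. They announce all messages leaving their sets and, after each query phase, whether a hit occurred. Both can then simulate the remaining workers.

Run this two-party protocol from the start of epoch $e$ to the start of stage $i$, and let $S$ be its transcript. Abort with empty lists if stage $i$ is not reached within $Q_0$ message bits.

Next publish $v_0=a_i$. Continue with truncation $i$, ignoring hits, and let $\Pi$ consist of the announced messages. Stop if the protocol ends or the epoch's budget $Q_0$ would be exceeded. We use two versions of this continuation.

- The first stops after $(H-2)D_0$ rounds. In any block of $D_0$ rounds, neither set's outgoing messages depend on messages that the other set sends in that block. Thus $\Pi$ can be produced in $H-2$ simultaneous rounds.
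- The second stops before $\Pi$ would exceed $c_0Hd/2\le c_0Hd'$ bits.

Both versions include the query phase following their last messages.

The pair $(S,\Pi)$ is determined by at most $Q_0$ message bits and the ending rounds of at most $\ell$ stages. The logarithm of its number of values is therefore at most

$$
Q_0+\ell\ln(R+2)\le c_0d'^2/H,
$$

where we used $H\le T$ and the lower bound on $d$.

By (8),

$$
y_K^*(p_i)-y_K^*(p_{i-1})=A_{e,H}\cdots A_{e,1}a_i .
$$

For each upper-level query $(x,y)$ in the continuation, list the projection of $y-y_K^*(p_{i-1})$ onto the last complement. Each list has at most $J\le e^{d'/10}$ points. If the stage is easy, one of the two versions lists a point within $1/2$ of $v_H$. Lemma B.2 bounds the probability for each version by $1/50$. ∎

### D.4. Final Step

By Lemma D.1 and Markov's inequality, more than half of the inner stages are easy with probability at most $2/25$. In view of (11), there is an instance on which all stages end and at most half of the inner stages are easy.

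The hypothesis of part (b) gives $Q\le\frac14(P/\ell)Q_0$ for small enough $c$. So at most a quarter of the epochs use more than $Q_0$ bits. Every epoch has $\ell-1$ inner stages. Hence at least a quarter of all inner stages, and thus at least $P/8$ stages, satisfy conditions 1 and 2 but violate condition 3.

Summing over these stages gives

$$
R\ge\frac P8(H-2)D_0\ge cHD_0T,\qquad Q\ge\frac P8\cdot\frac{c_0Hd}2\ge cHdT .
$$

This proves part (b). ∎
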